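\documentclass{article}
\usepackage[left=3.8cm, right=3.8cm, top=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}

\title{A Distance based Proof for Optimal Single Targeting on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two strategic agents with opposite fixed opinions are each attached, by one link of unit weight, to a tree of agents who average their neighbors' opinions. One link is given, and the other is placed to maximize the limiting average opinion. Bini, Frasca, Ravazzi and Dabbene proved that an optimal target is found by starting at the opponent's target and moving to an improving child for as long as one exists.
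We give a shorter, self-contained proof. Once a denominator is cleared, the advantage of the final node over any other target is a constant plus a non-negative combination of distances. The triangle inequality then extends optimality from the neighbors of the final node to the whole tree. The argument counts no subtrees, and it allows arbitrary positive weights on the edges of the tree.
\end{abstract}

\section{Introduction}

Where an outside party should attach itself to a social network in order to shift its opinions is a much studied question \cite{Vassio,Yi,Bini}. Under DeGroot averaging on an undirected graph, the limiting opinions are the voltages of a resistor network, so each candidate target can be assessed by solving a linear system.

Bini, Frasca, Ravazzi and Dabbene \cite{Bini} showed that on a tree, when each of two competitors has one link, a local search finds the best target. This is their Theorem~2, on which their tree-like heuristics are built. (Their Theorem~1, on submodularity, is quoted from earlier work.) Their proof, the only earlier one we know, writes the objective in terms of cardinalities of intersections of subtrees. One computation of increments shows that it is unimodal along every branch \cite[Proposition~4]{Bini}. A second shows that a node has at most one improving child \cite[Proposition~5]{Bini}. Both are carried out for unit weights.

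In this paper, we replace both computations by one inequality between distances, applied at the node where the search stops. The ingredients are known. The electrical analogy is used in this setting in \cite{Vassio,Bini}. Yi, Castiglia and Patterson relate the opinions under two leaders to effective resistances on general graphs \cite[Proposition~IV.1 and Corollary~IV.6]{Yi}, and our Proposition~\ref{prop:voltage} is a tree form of their formulas. Convexity of tree distances is a basic tool of location theory \cite{DFL}, and clearing the denominator at a candidate value is Dinkelbach's device from fractional programming \cite{Dinkelbach}. Patterson \cite{Patterson} connected leader selection on trees with location problems, for a noise objective without an opponent. Our contribution is to combine these ideas into a short proof of the theorem, which relies on none of the results just cited.

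\paragraph{Paper outline}
Section~\ref{sec:problem} states the model and the algorithm. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:further} recovers the two propositions of \cite{Bini} as by-products and explains why the maximizing agent must have no earlier links. Section~\ref{sec:end} concludes.

\paragraph{Notation}
Let $\T=(\I,\E)$ be a tree with $N$ nodes and weights $W_{ij}=W_{ji}>0$ on its edges, and put $W_{ij}=0$ on non-edges. The edge $\{i,j\}$ has length $1/W_{ij}$, and $d(i,j)$ is the total length of the path between $i$ and $j$. For unit weights, $d$ is the usual graph distance.

\section{STP and its local search solution}\label{sec:problem}

\subsection{Dynamic model}

The nodes of $\T$ are the regular agents. Two further nodes $\boxminus$ and $\boxplus$ hold the fixed opinions $-1$ and $+1$. Each has exactly one link, of weight $1$: agent $\boxminus$ to a node $v^-\in\I$, and agent $\boxplus$ to a node $v\in\I$, possibly equal to $v^-$. Each regular agent $i$ updates its opinion by
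\[
x_i(t+1)=\frac{\sum_j W_{ij}x_j(t)}{\sum_j W_{ij}},
\]
where the sums include the strategic nodes. Restricted to $\I$, the update matrix is irreducible and substochastic with some row sum below $1$, so its spectral radius is below $1$. The opinions therefore converge to the unique solution $\bar x=\bar x^{(v)}$ of
\begin{equation}\label{eq:kirchhoff}
\sum_j W_{ij}(\bar x_j-\bar x_i)=0\quad(i\in\I),\qquad
\bar x_{\boxminus}=-1,\qquad \bar x_{\boxplus}=1 .
\end{equation}

\subsection{Single Targeting Problem}

\begin{problem}[Single Targeting Problem (STP)]\label{prob:STP}
Given $\T$ and $v^-$, find a node $v\in\I$ that maximizes
\[
F_+(v)=\frac1N\sum_{i\in\I}\bar x_i^{(v)} .
\]
\end{problem}

Root the tree at $v^-$. Algorithm~\ref{alg} is Algorithm~4 of \cite{Bini} without its bookkeeping variables. The original takes the first improving child that it encounters. Here any improving child may be taken.

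\begin{algorithm}[h]
\caption{Tree Graph Single Targeting Algorithm \cite{Bini}}\label{alg}
\begin{algorithmic}
\REQUIRE tree $\T$, root $v^-$
\STATE $r\gets v^-$
\WHILE{$r$ has a child $u$ with $F_+(u)>F_+(r)$}
\STATE $r\gets u$
\ENDWHILE
\RETURN $r$, $F_+(r)$
\end{algorithmic}
\end{algorithm}

\section{STP: Voltages and distances}\label{sec:proof}

We first express the opinions through distances, and then use this expression to analyze the algorithm.

\subsection{Electrical Network Analogy}

If $W_{ij}(\bar x_j-\bar x_i)$ is read as the current from $j$ to $i$, then \eqref{eq:kirchhoff} says that current is conserved at every regular node.

\begin{proposition}[Opinions from distances]\label{prop:voltage}
For all $i,v\in\I$,
\begin{equation}\label{eq:voltage}
\bar x_i^{(v)}=\frac{d(i,v^-)-d(i,v)}{d(v^-,v)+2}.
\end{equation}
In particular, $F_+(v^-)=0$.
\end{proposition}

\begin{proof}
Put $J=2/(d(v^-,v)+2)$. The right-hand side equals $-1+J$ at $v^-$ and $1-J$ at $v$. It rises by $J/W_{ij}$ across each edge $\{i,j\}$ of the path from $v^-$ to $v$. It is constant across every other edge of $\T$, because there both distances change by the same amount. Thus the current is $J$ along the path $\boxplus,v,\dots,v^-,\boxminus$ and zero elsewhere, and \eqref{eq:kirchhoff} holds.
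\end{proof}

\subsection{Tree Graphs}

\begin{proposition}[Convexity of distances]\label{prop:convex}
Let $r\ne w$ be nodes of $\T$, let $u$ be the neighbor of $r$ on the path to $w$, and put $\tau=d(r,w)/d(r,u)$. Then, for every $i\in\I$,
\begin{equation}\label{eq:convex}
d(i,w)-d(i,r)\ \ge\ \tau\,\bigl(d(i,u)-d(i,r)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
If $i$ lies on the same side of the edge $\{r,u\}$ as $r$, both sides of \eqref{eq:convex} equal $d(r,w)$. Otherwise the right-hand side is $-d(r,w)$, and \eqref{eq:convex} is the triangle inequality.
\end{proof}

\begin{theorem}[STP over trees]\label{thm:main}
Let $\T$ be a tree with positive edge weights, and let each strategic agent have a single link of weight $1$. For every $v^-$ and every choice of improving children, Algorithm~\ref{alg} returns a maximizer of $F_+$ over $\I$.
\end{theorem}

\begin{proof}
Each step moves away from the root, so the algorithm stops at some node $r$. Put $\lambda=F_+(r)$, so that $\lambda\ge F_+(v^-)=0$. No neighbor of $r$ has a value above $\lambda$: the children by the stopping rule, and the parent, if there is one, because it was the previous iterate. By \eqref{eq:voltage},
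\begin{equation}\label{eq:g}
\begin{aligned}
g(v)&:=\bigl(d(v^-,v)+2\bigr)\bigl(\lambda-F_+(v)\bigr)\\
&\phantom{:}=\lambda\,d(v^-,v)+\frac1N\sum_{i\in\I}d(i,v)+C,
\end{aligned}
\end{equation}
where $C=2\lambda-\frac1N\sum_i d(i,v^-)$ does not depend on $v$.

Given $w\neq r$, take $u$ and $\tau$ as in Proposition~\ref{prop:convex}, and add up the inequalities \eqref{eq:convex} with the non-negative coefficients that appear in \eqref{eq:g}. Since $g(r)=0$ and $F_+(u)\le\lambda$, we get
\[
g(w)\ \ge\ \tau\,g(u)\ \ge\ 0 .
\]
Hence $F_+(w)\le\lambda$.
\end{proof}

The proof also describes the optimum. It is a weighted median of the tree, in which every node has mass $1/N$ and the opponent's target has an extra mass equal to the optimal value.

\section{By-products and scope}\label{sec:further}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Branches and offspring}

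The same two formulas give Propositions~4 and~5 of \cite{Bini}, now for weighted trees.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] Along a path from the root to a leaf, once a step fails to increase $F_+$, every later step strictly decreases it.
\item[(ii)] If a child $m$ of $k$ has $F_+(m)>F_+(k)$, then every other child $n$ of $k$ has $F_+(n)<F_+(k)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $r,u,w$ be consecutive nodes of a path, with $F_+(r)\ge F_+(u)$. Define $g$ by \eqref{eq:g} with $\lambda=F_+(u)$, so that $g(r)\le0=g(u)$. Here $\tau>1$, and \eqref{eq:convex} is strict for $i=u$. Suppose that $\lambda\ge0$, or that \eqref{eq:convex} is an equality for $i=v^-$. Summing as before gives $g(w)>(1-\tau)g(r)\ge0$, that is, $F_+(w)<F_+(u)$.

If $r$ is the parent of $u$, equality does hold for $i=v^-$, and (i) follows. In (ii), part (i) forces $F_+$ to increase at every step from $v^-$ to $k$. So $F_+(k)\ge0$, and we may take $(r,u,w)=(m,k,n)$.
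\end{proof}

\subsection{Pre-existing links}

The general targeting problem of \cite{Bini} lets $\boxplus$ own a set $\mathcal A^{(0)}$ of links in advance. The analysis of trees there has $\mathcal A^{(0)}=\emptyset$, as does Problem~\ref{prob:STP}. The theorem is false without this convention.

\begin{example}
Take unit weights and $N=12$. The root $v^-$ has children $a_1,a_2,b,c$. The nodes $a_1,a_2$ are leaves already linked to $\boxplus$, while $b$ has three leaf children and $c$ has four. The table lists the equilibrium after one more link is added, as can be checked in \eqref{eq:kirchhoff}. An untargeted child of $b$ or $c$ shares its parent's opinion.
\[
\begin{array}{c|ccccc|c}
\text{target }v&\bar x_{v^-}&\bar x_{a_1}=\bar x_{a_2}&\bar x_b&\bar x_c&\bar x_v&F_+(v)\\ \hline
v^-&1/3&2/3&1/3&1/3&1/3&7/18\\
b&1/5&3/5&3/5&1/5&3/5&2/5\\
\text{a child of }b&1/7&4/7&3/7&1/7&5/7&1/3\\
c&1/5&3/5&1/5&3/5&3/5&13/30
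\end{array}
\]
If the search examines $b$ first, it moves to $b$ and stops there, although $c$ is better.
\end{example}

\section{Summary and concluding remarks}\label{sec:end}

We have reproved that local search solves the single targeting problem on trees, with one unit link for each strategic agent, and have allowed arbitrary positive weights on the tree. Two facts suffice: the opinions are normalized differences of distances, and distances are convex along the paths of a tree. The proof uses only that the final node has a non-negative value and no better neighbor, so it applies to any search that ends at such a node. Distances need not be convex on graphs with cycles, and we make no claim about the tree-like heuristics of \cite{Bini} on those graphs.

\end{document}
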